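# Influence, Privacy, and the Cost of Approximately Strategyproof Tournament Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximately strategyproof voting rules are usually built by making each ballot nearly irrelevant, for instance through differential privacy. In this paper, we ask whether this is necessary. For *tournament voting rules*, whose output distribution depends only on the pairwise tallies, it essentially is. If no voter can gain more than $\eta$ by lying, then randomly overwriting $O(1/\eta)$ ballots gives a rule in which no voter can change any probability by more than $O(\eta\log(1/\eta))$. The constants are independent of the number $m$ of alternatives and the number $n$ of voters. For general voting rules, the statement fails when $m$ is very large.

We also show that, for $m\ge3$, $n\ge24$ and $\eta\le1/36$, the best expected error with which any $\eta$-strategyproof rule approximates the Borda winner is $\Theta(\min\{1,\frac{\log m}{\eta n}\})$. A differentially private rule attains this bound. The same holds for seven other common rules when error is measured by the largest change to a tally or by the fraction of ballots changed.

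## 1 Introduction

When a crowd both proposes alternatives and votes on them, the alternatives can be as numerous as the voters. Guarantees that treat the number of alternatives as a constant then say little. This matters especially for incentives. Exact strategyproofness permits only very restricted rules [Gibbard, 1973; Satterthwaite, 1975; Gibbard, 1977], so one settles for an approximately strategyproof rule that returns an approximate winner.

Birrell and Pass [2011] showed that every voting rule has an $\eta$-strategyproof approximation whose output would have won after changing $O(m^2/\eta)$ ballots. Lee [2015] gave algorithms for tournament voting rules that are efficient to elicit, $\epsilon$-differentially private and $\epsilon$-strategyproof. His general algorithm has expected error $\epsilon$ once there are $\tilde O(m/\epsilon^4)$ voters.

In both works, lying gains little because no ballot has much effect. Strategyproofness does not obviously require this: in a majority vote between two alternatives, a voter can be decisive and still have no reason to lie. This suggests two questions.

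- *Influence:* Can an approximately strategyproof rule give voters substantial influence, other than at near-ties that a little noise would remove?
- *Accuracy:* If we drop privacy and ask only for approximate strategyproofness, can we find better approximate winners?

### 1.1 Our Contribution

We answer both questions for tournament voting rules.

- We first prove a converse to the fact that low influence implies approximate strategyproofness. Take any $\eta$-strategyproof tournament voting rule, and give each alternative a random head start of $O(1/\eta)$ votes. Every voter's influence is then $O(\eta\log(1/\eta))$, whatever $m$ is (Theorem 1). Low influence is the additive form of differential privacy.
- We then show that the tournament assumption is needed. When $m$ is doubly exponential in $n$, there are anonymous, neutral, $\eta$-strategyproof rules in which every voter has influence at least $1-\eta$, however the other ballots are randomized (Theorem 2).
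- Our third result is that every $\eta$-strategyproof rule, tournament or not, needs $n=\Omega(\frac{\log m}{\epsilon\eta})$ voters to find an $\epsilon$-Borda winner, for small $\epsilon$ and $\eta$ (Theorem 4). Under two stricter measures of error, this also holds for Copeland, Maximin, Nanson, Baldwin, Kemeny-Young, Ranked Pairs and Schulze. Standard privacy tools match the bound (Theorem 3), so for these rules dropping privacy saves at most a constant factor.
- Finally, we show that limiting the total gain of $t$ colluding voters multiplies the required number of voters by $\Theta(t^2)$ (Theorem 5).

All lemmas are proved in the Appendix.

## 2 Related Work

Gibbard [1977] showed that exactly strategyproof rules are mixtures of rules that consult one voter and rules that choose between two fixed alternatives. Procaccia [2010] studied how well such rules approximate scores. Our Lemmas 2 and 3 are approximate versions, for blocks of alternatives, of steps in Gibbard's argument. Birrell and Pass [2011] proved lower bounds for approximate strategyproofness that are asymptotically tight when $m$ is fixed. We know of no earlier bound that determines the dependence on $m$. Berker et al. [2026] measure manipulability differently, by the number of truthful votes a lie is worth.

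McSherry and Talwar [2007] observed that differential privacy implies approximate truthfulness, and introduced the exponential mechanism. Theorem 3 applies it with the distance-based score studied by Asi and Duchi [2020]. We claim no novelty for that technique. Private voting and ranking have since been studied in [Li et al., 2023; Hillebrand et al., 2025]. Epasto et al. [2020] proved a logarithmic lower bound for smooth approximations of the maximum. Their bound assumes smoothness, whereas Theorem 4 assumes only that lying is unprofitable.

Lemma 1 combines two known ideas. Ordinal incentive constraints give rise to submodular functions [Ashlagi and Shi, 2016], and a random set approximately maximizes a symmetric submodular function [Feige et al., 2011]. Our head starts resemble the noisy-maximum mechanism [Dwork and Roth, 2014]. The rule in Section 5 is a randomized relative of voting by veto [Mueller, 1978].

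## 3 Model

There is a set $C$ of $m$ alternatives, and each of $n$ voters submits a ranking of $C$, called a ballot. The preference tournament $T$ records the number $T_{xy}$ of voters who rank $x$ above $y$. A voting rule maps each profile of ballots to a possibly random alternative. It is a *tournament voting rule* if its output distribution depends only on $T$.

It is convenient to work with margins. For a ranking $r$, let $(A_r)_{xy}$ be $1$ if $x$ is above $y$, $-1$ if $x$ is below $y$, and $0$ if $x=y$. The margin matrix $T-T^{\top}$ is the sum of these matrices over all ballots. Let $\mathcal D_j$ be the set of margin matrices of $j$ ballots. The reverse ranking $\bar r$ satisfies $A_{\bar r}=-A_r$, so $\mathcal D_j\subseteq\mathcal D_{j+2}$.

### 3.1 Approximate winners

The target $f$ is a deterministic tournament voting rule. As in [Lee, 2015], it may be applied to tournaments with fractional weights.

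**Definition 1.** On a profile with tournament $T$, an alternative $w$ has the following errors.

- Its *row error* is the infimum of $\max_x\frac{\|T_x-T'_x\|_1}{n(m-1)}$ over $T'$ with $f(T')=w$. Here $T_x$ is the row of $x$.
- Its *entry error* is the infimum of $\max_{x,y}\frac{|T_{xy}-T'_{xy}|}{n}$ over the same $T'$.
- Its *ballot error* is the least fraction of ballots that must be changed to make $f$ choose $w$.

An error is $1$ if no suitable change exists.

Row error defines the $\epsilon$-$f$ winners of [Lee et al., 2014; Lee, 2015], and ballot error is the measure of [Birrell and Pass, 2011]. Row error is at most entry error, which is at most ballot error. Changing one ballot changes each by at most $1/n$.

### 3.2 Approximate strategyproofness

**Definition 2.** A voting rule is *$\eta$-strategyproof* if, on every profile, no voter can raise her expected utility by more than $\eta$ by changing her ballot. This must hold for every utility function with values in $[0,1]$ that is nonincreasing along her ranking.

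A ranking has $S$ *on top* if it places every member of $S$ above every nonmember. Each admissible utility is a convex combination of indicators of such sets. Thus a rule is $\eta$-strategyproof exactly when no voter with $S$ on top can raise the probability of $S$ by more than $\eta$.

### 3.3 Privacy and influence

**Definition 3.** Let $P,P'$ range over profiles that differ in one ballot, and let $S$ range over subsets of $C$. A rule $F$ is *$\eta$-differentially private* if always
$$\Pr[F(P)\in S]\le(1+\eta)\Pr[F(P')\in S].$$
Its *influence* is the maximum of $\Pr[F(P)\in S]-\Pr[F(P')\in S]$.

An $\eta$-differentially private rule has influence at most $\eta$, and a rule with influence at most $\eta$ is $\eta$-strategyproof. Influence at most $\eta$ is also known as $(0,\eta)$-differential privacy.

**Example 1.** With $n$ odd, majority vote between $x$ and $y$ is $0$-strategyproof and has influence $1$. Now add $2(h_x-h_y)$ to the margin, where $h_x,h_y$ are independent and uniform in $\{0,\dots,K-1\}$. A voter is decisive for at most one value of $h_x-h_y$, so the influence falls to $1/K$. □

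## 4 Reducing influence by random head starts

In this section, we show that the noise of Example 1 works for every approximately strategyproof tournament voting rule.

For $X\subseteq C$, let $(H_X)_{xy}=2(\mathbf 1[x\in X]-\mathbf 1[y\in X])$. This is the margin matrix of two ballots that have $X$ on top and are otherwise opposite.

> **ALGORITHM 1: HEAD-STARTS**
>
> **Input:** a tournament voting rule $F$, and $K=2^J$ with $J\ge1$ and $14K<n$
> **Output:** a winning alternative
>
> 1. Set aside $14K$ fixed voters, and let $M$ be the margin matrix of the rest.
> 2. Draw $h_x$ uniformly from $\{0,\dots,K-1\}$, independently for each $x\in C$.
> 3. Return $F(M+H)$, where $H_{xy}=2(h_x-h_y)$.

Let $Y_j$ be the set of $x$ for which bit $j$ of $h_x$ is $1$. The sets $Y_j$ are independent and uniform, and $H=\sum_{j<J}2^jH_{Y_j}$. So Algorithm 1 runs $F$ on a genuine profile, in which only the ballots set aside have been overwritten.

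**Theorem 1.** *If $F$ is an $\eta$-strategyproof tournament voting rule, then Algorithm 1 has influence at most*
$$\frac4K+912\,\eta\log_2K.$$

*Proof.* For a margin matrix $B$, write $p_S(B)=\Pr[F(B)\in S]$. For an integer $a$, define
$$u_B(a)=\mathbb E_X\,p_X(B+aH_X)-\tfrac12,$$
where $X$ is a uniformly random subset of $C$. We have $|u_B|\le\frac12$. Replacing $X$ by its complement shows that $u_B$ is an odd function.

Fix a voter who was not set aside. Let $Q$ be the margin matrix of the other $n-14K-1$ such voters, and fix any ranking $\rho$. For $0\le j\le J$ and $|a|\le K$, put
$$B_j=Q+A_\rho+\sum_{l=j}^{J-1}2^lH_{Y_l},\qquad U_j(a)=\mathbb E\,u_{B_j}(a).$$
Each $B_j$ lies in $\mathcal D_{n-12K}$. Apply Lemma 1 to $Q+H$ and average over $H$. This shows that the voter can change any probability by at most
$$4U_0(1)+16\eta. \tag{1}$$

It remains to bound $U_0(1)$. Let $\xi$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $j<J$ and $|a|\le2^j$, define
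$$e_j(a)=U_j(a)-\mathbb E\,U_{j+1}(a+2^j\xi).$$
This function is odd. Lemma 4, with $B=B_{j+1}$ and $b=2^j$, gives $|e_j(a)|\le112\cdot2^j\eta$.

Let $D_j$ be the difference of two independent uniform elements of $\{0,\dots,2^j-1\}$. It is symmetric, and the laws of $D_j$ and $1+D_j$ are at $\ell_1$ distance at most $2/2^j$. So every odd function $e$ on $\{-2^j,\dots,2^j\}$ satisfies
$$|\mathbb E\,e(1+D_j)|=|\mathbb E\,e(1+D_j)-\mathbb E\,e(D_j)|\le\frac2{2^j}\max|e|. \tag{2}$$

Put $g_j=\mathbb E\,U_j(1+D_j)$, so that $g_0=U_0(1)$. With $\xi$ independent of $D_j$, the sum $D_j+2^j\xi$ has the law of $D_{j+1}$. By (2),
$$g_j-g_{j+1}=\mathbb E\,e_j(1+D_j)\le224\eta.$$
Applying (2) to $U_J$ gives $g_J\le1/K$. Hence $U_0(1)\le1/K+224J\eta$, and (1) completes the proof. □

**Corollary 1.** *Let $0<\eta\le\frac12$ and $n>28/\eta$. Suppose an $\eta$-strategyproof tournament voting rule approximates $f$ with expected error at most $\epsilon$ on every profile, in any one of the three measures. Then a rule with influence $O(\eta\log(1/\eta))$ does so with expected error at most $\epsilon+\frac{28}{\eta n}$.*

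*Proof.* Take $K$ to be the power of two in $[1/\eta,2/\eta)$. At most $28/\eta$ ballots are overwritten. □

### 4.1 Intuition

A voter who can promote some set $S$ can also promote a random set $X$ by a comparable amount. So it suffices to study the effect of giving $X$ a small head start.

Approximate strategyproofness also makes a tournament rule respond almost additively to separate blocks of comparisons. Giving a head start to a second random set $Y$ therefore acts like a random change in the head start of $X$. The sets $X$ and $Y$ divide $C$ into only four blocks, which is why $m$ never enters the bound. Repeating this at the scales $1,2,4,\dots$ spreads the head start of $X$ over about $K$ values, and one more unit then matters little.

## 5 Retaining influence by nested shortlists

In this section, we show that Theorem 1 fails for rules that see more than the tournament. Voters take turns shortening a list. Each does so at a random scale, drawn from a range that dwarfs all later cuts.

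Set $R_n=0$. For $i=n,\dots,1$, set $J_i=\lceil(R_i+2)/\eta\rceil$ and $R_{i-1}=R_i+J_i+1$.

> **ALGORITHM 2: SHORTLISTS**
>
> **Input:** a profile over $m=2^L$ alternatives
> **Output:** a winning alternative
>
> 1. Order the voters uniformly at random, and let $W=C$.
> 2. For $i=1,\dots,n$: draw $j$ uniformly from $\{2,\dots,J_i+1\}$, and keep only the $i$th voter's favorite $2^{-j}|W|$ members of $W$.
> 3. Return a uniformly random member of $W$.

**Theorem 2.** *For $\eta\in(0,1)$ and any integer $L\ge3(3/\eta)^n$, Algorithm 2 is anonymous, neutral and $\eta$-strategyproof. Moreover, for every distribution of the other ballots, each voter has two ballots under which the probabilities of some set differ by at least $1-\eta$.*

*Proof.* We have $R_{i-1}+2\le(3/\eta)(R_i+2)$, so $R_0+2\le2(3/\eta)^n$. The list therefore always has at least $2^{L-R_0}\ge4\cdot2^{3/\eta}\ge8/\eta$ members. Anonymity and neutrality are immediate.

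Consider a voter with $S$ on top. Condition on her position $i$ and on the list $W$ she receives, neither of which depends on her ballot. Let $\alpha=|S\cap W|/|W|$.

If $\alpha2^j\ge1$, her truthful ballot forces an outcome in $S$. Otherwise, the final list has at least $2^{-j-R_i}|W|$ members, so no ballot gives $S$ a probability above $\alpha2^{j+R_i}$. Averaging over $j$, her gain is at most
$$\frac1{J_i}\sum_{l\ge0}\min\{1,2^{R_i-l}\}=\frac{R_i+2}{J_i}\le\eta.$$

For the last claim, let $X$ be a uniformly random set, independent of everything else. A voter keeps at most a quarter of her list. If she puts $X$ on top, the outcome lies in $X$ unless $|X\cap W|<|W|/4$. By Chebyshev's inequality, this has probability at most $4/|W|\le\eta/2$. The same holds for the complement of $X$. Her two ballots thus change the probability of $X$ by at least $1-\eta$ on average over $X$, and hence for some $X$. □

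## 6 Finding approximate winners with the fewest voters

Theorem 2 leaves open that some rule with large influence might approximate the familiar rules better than private rules do. In this section, we show that none does so by more than a constant factor. We begin with what privacy achieves.

> **ALGORITHM 3: SAMPLE+EXPONENTIAL**
>
> **Input:** a target $f$ and a parameter $\epsilon$
> **Output:** a winning alternative
>
> 1. Sample $N=\min\{n,\lceil\epsilon^{-2}\ln m\rceil\}$ voters without replacement, and elicit their rankings by sorting.
> 2. Let $\hat T$ be $n/N$ times their tournament, and let $s(w)$ be the entry error of $w$ at $\hat T$.
> 3. Return $w$ with probability proportional to $e^{-\beta s(w)}$, where $\beta=\frac{\ln m}{4\epsilon}$.

**Theorem 3.** *Let $m\ge2$, $\epsilon,\eta\in(0,1]$ and $n\ge\frac{\ln m}{\epsilon\eta}$. For every target $f$, Algorithm 3 uses $\tilde O(m/\epsilon^2)$ comparisons, is $\eta$-differentially private and $\eta$-strategyproof, and has expected entry error at most $5\epsilon$. If all voters are asked and $s$ is the ballot error, it remains $\eta$-differentially private and has expected ballot error at most $4\epsilon$.*

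*Proof.* One sampled ballot changes each $s(w)$ by at most $1/N$. It therefore changes each output probability by a factor of at most $e^{2\beta/N}$, and $\beta/N\le\frac14$. Sampling $N$ of $n$ voters without replacement reduces such a factor $\lambda$ to $1+\frac Nn(\lambda-1)$ [Balle et al., 2018]. Here this is at most $1+4\beta/n\le1+\eta$.

Given the sample, some alternative has $s(w)=0$, so the normalizing constant is at least $1$. Hence $\beta\,\mathbb E\,s(w)$ is at most the entropy of the output, which is at most $\ln m$. This gives $\mathbb E\,s(w)\le4\epsilon$.

If $N=n$, there is no sampling error. Otherwise, each $(\hat T_{xy}-T_{xy})/n$ is subgaussian with variance proxy $\frac1{4N}$ [Hoeffding, 1963]. The expected maximum over ordered pairs is then at most $\sqrt{(\ln m)/N}\le\epsilon$. The argument for ballot error is the case $N=n$. □

**Theorem 4.** *Let $m\ge3$, $n\ge24$ and $0<\eta\le1/36$, and let $F$ be any $\eta$-strategyproof voting rule. On some profile, with probability at least $1/11$, the output of $F$ has error at least*
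$$\frac1{4000}\min\Big\{1,\frac{\ln m}{\eta n}\Big\}.$$
*This holds in all three measures if $f$ is Borda. It holds for entry error and ballot error if $f$ is Copeland, Maximin, Nanson, Baldwin, Kemeny-Young, Ranked Pairs or Schulze. Ties may be broken arbitrarily.*

*Proof.* We embed $d$ separate three-way elections in one profile. Let
$$k=\min\Big\{\Big\lfloor\frac1{36\eta}\Big\rfloor,\Big\lfloor\frac n{24}\Big\rfloor\Big\},\qquad d=\min\Big\{\lfloor\log_3m\rfloor,\Big\lfloor\frac n{24k}\Big\rfloor\Big\}.$$
Both are positive, and
$$kd\ge\frac14\min\Big\{\frac{\log_3m}{36\eta},\frac n{24}\Big\}. \tag{3}$$
Label each alternative $x$ with a vector $(x_1,\dots,x_d)\in\mathbb Z_3^d$, using every vector at least once.

*The profiles.* For each $j\le d$, form a group of $24k$ voters who rank alternatives by coordinate $j$. In the *neutral* state, $6k$ of them use each of the three cyclic orders $(a,a+1,a+2)$, and $2k$ use each of the three reverse orders. Among voters of each type, half break ties by a fixed ranking and half by its reverse. The group thus contributes margin $4k$ to $a$ over $a+1$, and margin $0$ when the coordinates are equal.

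In *state* $b\in\mathbb Z_3$, the $6k$ voters of type $(b-1,b,b+1)$ report $(b,b-1,b+1)$ instead. Then $b$ beats $b+1$ by $4k$, $b+1$ beats $b-1$ by $4k$, and $b$ beats $b-1$ by $8k$. These margins are the differences of the scores
$$v_b(b)=8k,\qquad v_b(b+1)=4k,\qquad v_b(b-1)=0.$$

The remaining voters cast fixed ballots in opposite pairs, with at most one left over. For $s\in\mathbb Z_3^d$, let $P_s$ be the profile with group $j$ in state $s_j$, and let $V(x)=\sum_jv_{s_j}(x_j)$. Each margin $M_{xy}$ of $P_s$ is within $1$ of $V(x)-V(y)$.

*The rule loses many coordinates.* Fix the states of all groups but $j$. Move group $j$ from the neutral state to state $b$, one voter at a time. Each of these voters has $\{x:x_j\ne b+1\}$ on top. So the probability that the output $w$ has $w_j=b+1$ falls by at most $6k\eta\le\frac16$ in total.

In the neutral state, these probabilities average to $\frac13$ over $b$. For uniformly random $s$ and $w=F(P_s)$, it follows that
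$$\Pr[w_j=s_j+1]\ge\tfrac16\quad\text{for every }j.$$
The fraction of coordinates with $w_j=s_j+1$ lies in $[0,1]$ and has mean at least $\frac16$. It is therefore at least $\frac1{12}$ with probability at least $\frac1{11}$. Fix an $s$ for which this remains true. On that event, the gap $G=\max_xV(x)-V(w)$ is at least $kd/3$.

*A large gap means a large error.* Suppose $w=f(T')$, with every entry of $T'$ within $\epsilon n$ of $T$. The margins of $T'$ are within $1+2\epsilon n$ of the score differences. For all eight rules, Lemma 5 gives $G\le2+4\epsilon n$.

For Borda, the row bound $\|T_x-T'_x\|_1\le\epsilon n(m-1)$ suffices. It puts the sum of the margins of each $x$ in $T'$ within $(m-1)(1+2\epsilon n)$ of $mV(x)-\sum_yV(y)$. Since $w$ maximizes this sum, again $G\le2+4\epsilon n$.

A nonzero gap is at least $4$, so in both cases $\epsilon\ge\frac G{8n}\ge\frac{kd}{24n}$. Now apply (3). □

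Together, Theorems 3 and 4 show that the optimal worst-case expected error is $\Theta(\min\{1,\frac{\log m}{\eta n}\})$ in each case covered by Theorem 4, with or without privacy. For $\eta=\epsilon$, the number of voters needed to handle all tournament voting rules is $\Theta(\epsilon^{-2}\log m)$, compared with the $\tilde O(m/\epsilon^4)$ of [Lee, 2015].

The lower bound cannot hold in row error for all eight rules. For Maximin with $m\ge4$, any $w$ can be made to win by placing the other alternatives on a cycle of unanimous defeats and shifting the row of $w$ by an arbitrarily small amount. Every alternative therefore has row error at most $2/(m-1)$.

## 7 Group strategyproofness

We use the definition of [Birrell and Pass, 2011; Lee, 2015].

**Definition 4.** A voting rule is *$(t,\eta)$-strategyproof* if no set of $t$ voters can raise the sum of their expected utilities by more than $\eta$ by changing their ballots.

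A rule with influence $\iota$ is $(t,t^2\iota)$-strategyproof, since each member gains at most $t\iota$. Under the assumptions of Corollary 1, head starts thus turn any $\eta$-strategyproof tournament voting rule into a rule that is $(t,O(t^2\eta\log(1/\eta)))$-strategyproof for all $t$ at once. The next theorem shows that the cost in accuracy is also quadratic in $t$.

**Theorem 5.** *Let $m\ge3$, $n\ge24t$ and $0<\eta\le1/36$. For each target and error measure in Theorem 4, the optimal worst-case expected error of a $(t,\eta)$-strategyproof rule is*
$$\Theta\Big(\min\Big\{1,\frac{t^2\log m}{\eta n}\Big\}\Big).$$

*Proof.* For the upper bound, apply Theorem 3 with $\eta/t^2$ in place of $\eta$. If the minimum equals $1$, use a constant rule.

For the lower bound, repeat the proof of Theorem 4 with
$$k=t\cdot\min\Big\{\Big\lfloor\frac t{36\eta}\Big\rfloor,\Big\lfloor\frac n{24t}\Big\rfloor\Big\},$$
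and move the $6k$ voters in batches of $t$. All members of a batch have the utility $\mathbf 1[x_j\ne b+1]$. Each batch therefore lowers the probability of $w_j=b+1$ by at most $\eta/t$, for a total of $6k\eta/t^2\le\frac16$. Inequality (3) holds with $\eta/t^2$ in place of $\eta$, and the rest is unchanged. □

In particular, the collusion guarantee described in Section 7 of [Lee, 2015] should be read as a bound on each member's gain. With $m=3$, $n=\tilde\Theta(\epsilon^{-4})$ and $t=\lceil\epsilon^{-7/4}\rceil$, its error $\epsilon\sqrt t$ tends to zero with $\epsilon$. By Theorem 5, a bound of $\epsilon$ on the total gain would force constant error.

## 8 Discussion and Future Work

Our results have several limitations. First, Theorem 1 yields only additive privacy, and the multiplicative form cannot be obtained independently of $m$. Consider the rule that returns a Condorcet winner of smallest margin $\mu$ with probability $\min\{1,\eta\mu/2\}$, and a fixed default otherwise. It is a tournament voting rule with influence at most $\eta$. Start from a large profile of opposite pairs, and move $x$ to the top in $k=\lceil q+1/\eta\rceil$ pairs. The rule now returns $x$ surely, even if $q$ ballots are overwritten. Since $x$ was arbitrary, any $\eta'$-differentially private version obtained by overwriting $q$ ballots must have $(1+\eta')^{2k}\ge m$.

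Second, Example 1 shows that a term of order $1/K$ is needed in Theorem 1, but we do not know whether the factor $\log K$ is.

Third, Theorem 2 uses an enormous number of alternatives. It would be interesting to know whether Theorem 1 extends to all anonymous rules when $m$ is polynomial in $n$.

Finally, of the nine rules named in [Lee, 2015], Theorem 4 leaves out the Cup rule. Small upsets can accumulate over its rounds, so our argument does not apply to it.

## Appendix

In Lemmas 1–4, $F$ is an $\eta$-strategyproof tournament voting rule for $n$ voters, and $p_S$ and $u_B$ are as in the proof of Theorem 1.

**Lemma 1.** *Let $M\in\mathcal D_{n-3}$, and let $B=M+A_\rho$ for a ranking $\rho$. For all sets $S$ and rankings $r,r'$,*
$$p_S(M+A_r)-p_S(M+A_{r'})\le4u_B(1)+16\eta.$$

*Proof.* Let $\nu(X)=\max_rp_X(M+A_r)$, and write $S^c=C\setminus S$. The left side is at most $\nu(S)+\nu(S^c)-1$.

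Given $X$ and $Y$, take a ranking with both $X\cap Y$ and $X\cup Y$ on top. Reporting it gives each of these two sets a probability within $\eta$ of its maximum. Since $p_X+p_Y=p_{X\cap Y}+p_{X\cup Y}$,
$$\nu(X)+\nu(Y)\ge\nu(X\cap Y)+\nu(X\cup Y)-2\eta. \tag{4}$$

Split $S$ into $S_1,S_2$ and $S^c$ into $S_3,S_4$ by independent fair coins. Applying (4) twice for each inequality below,
$$\sum_{i\in\{1,2\}}\sum_{j\in\{3,4\}}\nu(S_i\cup S_j)\ \ge\sum_{i\in\{1,2\}}\big[\nu(S_i)+\nu(S_i\cup S^c)\big]-4\eta\ \ge\ \nu(S)+\nu(S^c)+1-8\eta.$$
Each $S_i\cup S_j$ is a uniformly random set. Therefore
$$\nu(S)+\nu(S^c)-1\le4\big(\mathbb E_X\nu(X)-\tfrac12\big)+8\eta.$$

Finally, $B+H_X$ is realized by $n-3$ ballots with margin matrix $M$, the ballot $\rho$, and two ballots with $X$ on top. Let the last two voters switch, in turn, to $\bar\rho$ and to an arbitrary ranking $r$. The margin matrix becomes $M+A_r$, and $p_X$ rises by at most $2\eta$. Hence $\nu(X)\le p_X(B+H_X)+2\eta$, which proves the claim. □

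For disjoint sets $X,Y$, let $E_{X,Y}$ be the matrix equal to $2$ on $X\times Y$, to $-2$ on $Y\times X$, and to $0$ elsewhere.

**Lemma 2.** *We have $E_{X,Y}\in\mathcal D_2$. Suppose $S$ contains $X\cup Y$ or is disjoint from it. Then for every integer $a$ and $B\in\mathcal D_{n-2|a|}$,*
$$|p_S(B+aE_{X,Y})-p_S(B)|\le|a|\eta.$$

*Proof.* Take a ranking $r$ with $S$ on top in which the block $Y$ comes immediately before the block $X$. Let $r'$ exchange these blocks. Then $r'$ also has $S$ on top, and $E_{X,Y}=A_{r'}+A_{\bar r}$.

For $a=1$, take $n-2$ ballots with margin matrix $B$, together with $\bar r$. The last voter produces $B$ by reporting $r$, and $B+E_{X,Y}$ by reporting $r'$. Approximate strategyproofness in both directions gives the bound. For other $a$, iterate and use $-E_{X,Y}=E_{Y,X}$. □

**Lemma 3.** *Let $C_1,\dots,C_4$ partition $C$, with empty parts allowed. Put $X=C_1\cup C_2$ and $E_{ij}=E_{C_i,C_j}$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, let $a_{ij}$ be integers with $|a_{ij}|\le\tau$. If $B\in\mathcal D_{n-8\tau}$, then*
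$$\Big|p_X\Big(B+\sum_{i,j}a_{ij}E_{ij}\Big)-p_X(B)-\sum_{i,j}\big[p_X(B+a_{ij}E_{ij})-p_X(B)\big]\Big|\le27\tau\eta.$$

*Proof.* Fix $(i,j)$, and let $i'\in\{1,2\}$ and $j'\in\{3,4\}$ be the other two indices. Let $Z$ be a sum of some of the other three terms. Let $Z'$ be $a_{ij'}E_{ij'}$ if this term occurs in $Z$, and $0$ otherwise. Write
$$\partial_S(Z)=p_S(B+Z+a_{ij}E_{ij})-p_S(B+Z).$$
Lemma 2 bounds each step of the following chain.

| Step | Error at most | Reason |
|---|---|---|
| $\partial_X(Z)\approx\partial_{C_i}(Z)$ | $\tau\eta$ | $E_{ij}$ avoids $C_{i'}$ |
| $\partial_{C_i}(Z)\approx\partial_{C_i}(Z')$ | $4\tau\eta$ | $Z-Z'$ has at most two terms, both avoiding $C_i$ |
| $\partial_{C_i}(Z')\approx-\partial_{C_j}(Z')$ | $\tau\eta$ | $E_{ij}$ lies within $C_i\cup C_j$ |
| $-\partial_{C_j}(Z')\approx-\partial_{C_j}(0)$ | $2\tau\eta$ | $Z'$ avoids $C_j$ |
| $-\partial_{C_j}(0)\approx\partial_X(0)$ | $\tau\eta$ | $E_{ij}$ avoids $C_{j'}$ |

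Thus $|\partial_X(Z)-\partial_X(0)|\le9\tau\eta$. Now add the four terms to $B$ one at a time. The first has $Z=0$, and each of the others contributes an error of at most $9\tau\eta$. □

**Lemma 4.** *Let $a,b$ be integers, let $\tau=|a|+|b|$, and let $B\in\mathcal D_{n-12\tau}$. For a uniformly random set $Y$,*
$$\Big|\mathbb E_Y\,u_{B+bH_Y}(a)-\tfrac14u_B(a-b)-\tfrac12u_B(a)-\tfrac14u_B(a+b)\Big|\le56\tau\eta.$$

*Proof.* Let $X$ be uniform and independent of $Y$. Put $C_1=X\cap Y$, $C_2=X\setminus Y$, $C_3=Y\setminus X$ and $C_4=C\setminus(X\cup Y)$. Then
$$aH_X+bH_Y=aE_{13}+(a+b)E_{14}+(a-b)E_{23}+aE_{24}+b(E_{12}+E_{34}).$$
By Lemma 2, dropping $b(E_{12}+E_{34})$ changes $p_X$ by at most $2\tau\eta$.

Exchanging $C_1$ with $C_2$, or $C_3$ with $C_4$, preserves both $X$ and the law of the partition. So
$$\varphi(c)=\mathbb E\,[p_X(B+cE_{ij})-p_X(B)]$$
is the same for all four pairs $i\in\{1,2\}$, $j\in\{3,4\}$. Also $\mathbb E\,p_X(B)=\frac12$. Lemma 3 now gives
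$$\big|\mathbb E_Y\,u_{B+bH_Y}(a)-\varphi(a-b)-2\varphi(a)-\varphi(a+b)\big|\le29\tau\eta.$$
With all four coefficients equal to $c$, it also gives $|u_B(c)-4\varphi(c)|\le27\tau\eta$ for $|c|\le\tau$. Combining the two bounds proves the claim. □

**Lemma 5.** *Let $V:C\to\mathbb R$, and suppose a tournament has margins satisfying $|M_{yz}-(V(y)-V(z))|\le\Delta$ for all $y,z$. Then each of the eight rules in Theorem 4 chooses an alternative $w$ with $V(w)\ge\max_xV(x)-2\Delta$.*

*Proof.* Suppose $V(x)-V(w)>2\Delta$. Then $M_{xw}>\Delta$, and $M_{xz}>M_{wz}$ for every $z\in C$. We check that $w$ loses under each rule.

- *Borda, Copeland and Maximin.* The score of $x$ is strictly higher than that of $w$.
- *Nanson and Baldwin.* In every subset containing both, $x$ has the strictly higher Borda score. So $x$ survives any round that $w$ survives, and the process cannot stop while both remain.
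- *Kemeny-Young.* A ranking headed by $w$ is strictly improved by exchanging $w$ and $x$.
- *Ranked Pairs and Schulze.* Every path from $w$ to $x$ contains an edge along which $V$ increases, and that edge has margin less than $\Delta<M_{xw}$. So Ranked Pairs locks in $x$ over $w$, and $x$ defeats $w$ under Schulze. □
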